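# When Is Residual Dot-Product Self-Attention 1-Lipschitz? A Sharp Threshold at π²/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiably robust networks are commonly assembled from residual layers that are exactly 1-Lipschitz. In the vision transformers certified by Havens et al. (2024), attention is the exception, and its gain is driven by a quantity they call the key sensitivity metric. We ask whether suitable weights can keep this metric, and the whole Lipschitz constant, at one, with the softmax and the skip connection left intact.

The answer depends on the number of tokens $n$ and the largest possible logit $s$. As $s\to0$, a weight-tied layer is exactly 1-Lipschitz on bounded tokens when $ns$ stays below $\pi^2/4$. Above this threshold, no layer with invertible value and output matrices and head dimension at least two is 1-Lipschitz. Yet the tied layer fails by less than any power of $s$: at every length, its Lipschitz constant is at most $1+s^{(\pi^2/2-o(1))/s}$. The constant $\pi^2/2$ is also optimal. The proofs represent softmax normalization as an average of translations in Fock space.

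## 1. Introduction

Self-attention is the component of a transformer that is hardest to certify. It is not globally Lipschitz (Kim et al., 2021), so guarantees for the standard mechanism must be local. Havens et al. (2024) obtained such guarantees with their LoFAST bound. They project tokens onto a ball, constrain the attention weights, and use SDP-based Lipschitz layers (SLL; Araujo et al., 2023) elsewhere. The attention layers are then the only source of expansion. Their gains multiply, and certified accuracy falls with depth.

For feed-forward blocks this problem has a known remedy. The map $x\mapsto x-\alpha W\,\mathrm{ReLU}(W^{\mathsf T}x)$ is 1-Lipschitz when $\|W\|\le1$ and $0\le\alpha\le2$, because the branch opposes the skip connection (Meunier et al., 2022). Can standard attention do the same? The usual proof treats the branch as the gradient of a convex function. Row normalization makes the Jacobian of attention nonsymmetric, so that proof is unavailable.

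We answer the question in terms of the length $n$ and the logit scale $s$. Small $s$ is the regime of the LoFAST networks, where unit tokens and unit-norm weights give $s\le(d/h)^{-1/2}$ for width $d$ and $h$ heads. Our contributions are as follows.

- We show that an unmodified residual attention layer with tied weights is exactly 1-Lipschitz, jointly in all tokens, for $n\le(\pi^2/4-o(1))/s$. With one-dimensional heads, this holds at every length.
- For all lengths, widths and head counts, we bound its Lipschitz constant by $1+s^{(\pi^2/2-o(1))/s}$.
- We prove matching lower bounds for arbitrary weights, tied or not, provided the value and output matrices are invertible and heads have dimension at least two. They already hold for the key sensitivity metric.

## 2. Related Work

**Sensitivity of Standard Attention.** Castin et al. (2024) determine how the Lipschitz constant of the attention branch grows with length and token norm. Emadi (2026) gives length-free bounds in a tokenwise norm, and Ataei (2026) develops conic certificates around a given input. A bound on the norm of the branch ignores its sign. For our layer with orthogonal weights and step $\alpha$, adding any such bound to the skip connection gives at least $1+\alpha$. Expanding around uniform attention gives $1+O(s)$.

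**Transformers with a Prescribed Lipschitz Constant.** Existing designs change the scores (Kim et al., 2021; Qi et al., 2023) or shrink the skip connection (Large et al., 2024; Newhouse et al., 2025). The closest work is Furuya et al. (2026). They tie the value matrix to the score matrix with a negative sign, and prove that the layer is 1-Lipschitz in one query *while the context is held fixed*. The context enters through a separate constant. They also describe a concurrent 1-Lipschitz construction that relies on proximal maps. An adversary moves queries, keys and values together, and we treat this joint problem for the explicit layer.

**Tied Weights and Analytic Tools.** The tying itself is not new. Sander et al. (2022) use it and show that softmax attention is not a Wasserstein gradient field. Yu et al. (2023) share one matrix among queries, keys and values. Our tools are the Fock space of Bargmann (1961) and the inequality of von Neumann (1951). Lemma 1 belongs to the family of Bernstein-type inequalities for exponential sums (Borwein & Erdélyi, 1995), and we prove the version we need.

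## 3. Preliminaries and Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathbb E_i$ means $\frac1n\sum_{i=1}^n$, and $n\ge2$ throughout. For token arrays $u=(u_i)$ and $v=(v_i)$, we put $\langle u,v\rangle=\mathbb E_i\,u_i\cdot v_i$ and $\|u\|^2=\langle u,u\rangle$.

**Residual Self-Attention.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i^{\mathsf T}$, and let $r=d/h$. The layer is

$$
F(X)=X+\sum_{l=1}^hP_l(X)XW_l^VW_l^O,\qquad P_l(X)=\operatorname{softmax}(XA_lX^{\mathsf T}),
\tag{1}
$$

where $A_l=W_l^Q(W_l^K)^{\mathsf T}/\sqrt r$. The matrices $W_l^Q,W_l^K,W_l^V$ are $d\times r$, and $W_l^O$ is $r\times d$. Dropping the index denotes their $d\times d$ concatenation.

Inputs lie in $\mathcal B=\{X:\max_i|x_i|\le R\}$, the range of tokenwise projection. The *logit scale* and the Frobenius-norm Lipschitz constant on $\mathcal B$ are

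$$
s=R^2\max_l\|A_l\|,\qquad L(F)=\max_{X\in\mathcal B}\|DF(X)\|.
$$

The *key sensitivity metric* of Havens et al. (2024) is the norm of the derivative with the attention matrices frozen:

$$
\zeta(X)=\Big\|I+\sum_lP_l(X)\otimes(W_l^VW_l^O)^{\mathsf T}\Big\|.
$$

**Problem Statement.** At $X=0$, the derivative fixes every perturbation whose rows sum to zero. Hence $L(F)\ge1$ and $\zeta(0)\ge1$ for all weights. We want to know when $L(F)=1$ is possible with $s>0$, and how small $L(F)-1$ can be otherwise.

## 4. Analysis of Tied Self-Attention

We call (1) *tied with step $\alpha>0$* if, for some $\beta>0$ and $W=[W_1,\dots,W_h]$ with $\|W\|\le1$,

$$
W^Q=W^K=\beta W,\qquad W^V=W,\qquad W^O=-\alpha W^{\mathsf T}.
\tag{2}
$$

Let $J_l$ be the derivative of $Y\mapsto\operatorname{softmax}(YY^{\mathsf T})Y$ at $Y=\beta r^{-1/4}XW_l$. For a perturbation $\Gamma$, put $u^l=\Gamma W_l$. Expanding the square and using $\|W\|\le1$ gives, in the token norm,

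$$
\|DF(X)\Gamma\|^2\le\|\Gamma\|^2-\alpha\sum_l\Big(2\langle u^l,J_lu^l\rangle-\alpha\|J_lu^l\|^2\Big),
\qquad \sum_l\|u^l\|^2\le\|\Gamma\|^2.
\tag{3}
$$

The same holds for the frozen derivative, with $P_l$ in place of $J_l$.

It therefore suffices to study one head. For the rest of this section, $x_i\in\mathbb R^r$ denotes a row of $Y$, so that $|x_i|^2\le s$. We write

$$
K_{ij}=e^{x_i\cdot x_j},\qquad w_i=(\mathbb E_jK_{ij})^{-1}\in[e^{-s},e^s],\qquad (Pu)_i=w_i\,\mathbb E_jK_{ij}u_j.
$$

All proofs are in Appendix A.

**Controlling the Key Sensitivity Metric.** The eigenvalues of $P$ lie in $[0,1]$. However, (3) requires $\langle u,Pu\rangle\ge0$, which can fail because $P$ is not symmetric.

Let $\mathcal F$ be the Fock space of real power series in $z\in\mathbb R^r$, in which the monomials are orthogonal and $\|z^\nu\|_{\mathcal F}^2=\nu!$. We use three standard facts. The inner product is rotation invariant, $\langle g,e^{x\cdot z}\rangle_{\mathcal F}=g(x)$, and the adjoint of $\omega\cdot\nabla$ is multiplication by $\omega\cdot z$. Vector-valued functions are treated coordinatewise. Put

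$$
\varphi_i=e^{x_i\cdot z},\qquad U=\mathbb E_iu_i\varphi_i,\qquad V=\mathbb E_iw_iu_i\varphi_i,\qquad N(u)=\max\{\|U\|_{\mathcal F},\|V\|_{\mathcal F}\}.
$$

Since $\mathbb E_j\varphi_i(z+x_j)=\varphi_i(z)/w_i$, we obtain the identity on which the analysis rests:

$$
\langle u,Pu\rangle=\langle V,U\rangle_{\mathcal F},\qquad U=\mathbb E_jV(\cdot+x_j)=\mathbb E_j\,e^{x_j\cdot\nabla}V.
\tag{4}
$$

The exponential has positive real part on the open disc of radius $\pi/2$. So we need to know how large differentiation can be.

**Lemma 1.** *Let $|\omega|=1$. The operator $\omega\cdot\nabla$ has norm at most $\sqrt k$ on polynomials of degree at most $k$, and at most $\sqrt{n-1}+2\sqrt s$ on the span of $\varphi_1,\dots,\varphi_n$.*

Thus $x_j\cdot\nabla$ has norm at most about $\sqrt{ns}$, and the threshold will be $\sqrt{ns}=\pi/2$. For longer sequences, only Taylor coefficients of high degree can spoil positivity. Write $V_j$ for the homogeneous part of $V$ of degree $j$.

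**Lemma 2.** *Let $0<\theta<\pi/2$ and $\gamma=e^{-\theta}\cos\theta$. If*

$$
\sqrt{(n-1)s}+2s\le\theta,
\tag{5}
$$

*then $\langle u,Pu\rangle\ge\gamma N(u)^2$. For every $n$ and every integer $0\le k\le\theta^2/s$,*

$$
\langle u,Pu\rangle\ge\frac\gamma2N(u)^2-\frac6\gamma\tau(u)^2,\qquad \tau(u)=\sum_{j>k}e^{\sqrt{js}}\|V_j\|_{\mathcal F}.
$$

This gives explicit bounds on the key sensitivity metric.

**Proposition 1.** *Consider a tied layer, any $X\in\mathcal B$, and $\theta,\gamma,k$ as in Lemma 2. If (5) holds and $\alpha\le2\gamma e^{-s}$, then $\zeta(X)\le1$. If $\alpha\le\gamma e^{-s}$, then for every $n$,*

$$
\zeta(X)^2\le1+12e^s\Big(\sum_{j>k}\frac{e^{\sqrt{js}}s^{j/2}}{\sqrt{j!}}\Big)^2.
$$

**Controlling the Change in the Attention Matrix.** Let $m=\mathbb E_ix_i$, $y_i=x_i-m$ and $\Sigma=\mathbb E_iy_iy_i^{\mathsf T}$. Put $f_i=(Px)_i$ and $g_{ij}=u_i\cdot y_j$. The derivative of the score $x_i\cdot x_j$ is $g_{ij}+g_{ji}+m\cdot u_j+m\cdot u_i$. Softmax ignores the last term, so $J=P+J'+J''$ with

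$$
\begin{aligned}
(J'u)_i&=w_i\,\mathbb E_jK_{ij}(x_j-f_i)(g_{ij}+g_{ji}),\\
(J''u)_i&=w_i\,\mathbb E_jK_{ij}(x_j-f_i)(m\cdot u_j).
\end{aligned}
\tag{6}
$$

Bounding these terms by their norms would cost order $s$. Instead we show that $J'$ supplies a positive square, and that all remaining terms are small relative to that square and the positive terms supplied by $P$.

**Lemma 3.** *Fix $0<\alpha<2$ and $0<\theta<\pi/2$. There are $c_1,s_1>0$ and a function $\chi(s)=s^{(2\theta^2+o(1))/s}$, depending only on $\alpha$ and $\theta$, such that for $s\le s_1$,*

$$
2\langle u,Ju\rangle-\alpha\|Ju\|^2\ \ge\ c_1\,\mathbb E_i\,u_i^{\mathsf T}\Sigma u_i-\chi(s)\operatorname{tr}(\Sigma)\|u\|^2.
$$

*Under (5), the last term can be omitted.*

Combining Lemma 3 with (3) gives our first main result.

**Theorem 1 (Nonexpansive Attention).** *Fix $\alpha\in(0,2)$ and $\eta\in(0,1)$, and put $\mu=s^{(\pi^2/2-\eta)/s}$. There is $s_0=s_0(\alpha,\eta)>0$ such that every tied layer with step $\alpha$ and $0<s\le s_0$ has the following properties.*

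1. *If $ns\le\pi^2/4-\eta$, then $L(F)=1$.*
2. *For every $n$, $L(F)\le1+\mu$.*
3. *Let $X\in\mathcal B$, and let $\Sigma_l$ be the covariance of the rows of $XW_l$. If $\Sigma_l\succeq\mu\operatorname{tr}(\Sigma_l)I$ for all $l$, then $\|DF(X)\|\le1$. In particular, if $r=1$, then $L(F)=1$ for every $n$.*

**Insights for Network Design.** A head computes $f_i=m+\Sigma x_i+O(s^{5/2})$, so it departs from mean pooling at relative order $s$. The expansion it can cause is smaller than every power of $s$. By part 3, expansion occurs only where the tokens seen by some head lie extremely close to a hyperplane. The parameterization (2) needs only a norm constraint on $W$, which existing orthogonal and SLL parameterizations provide.

## 5. Tightness and Applications

### 5.1. Conservatism of the Bounds

Neither constant in Theorem 1 can be improved, even by untying the weights. The obstruction comes from tokens on a line that misses the origin.

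**Lemma 4.** *Fix $\eta\in(0,1)$ and let $s>0$ be small enough in terms of $\eta$. Suppose $ns\ge\pi^2/4+\eta$ and $|b|\le s$. There are $a,t_1,\dots,t_n\ge0$ with $a/s+\max_it_i\le1$, and a nonzero $c\in\mathbb R^n$, such that the stochastic matrix $P_{ij}\propto\exp(at_j+bt_it_j)$ satisfies*

$$
\langle c,Pc\rangle\le-2s^{(\pi^2/2+\eta)/s}\|c\|^2.
$$

**Theorem 2 (Unavoidable Expansion).** *Fix $\eta\in(0,1)$. There is $s_0=s_0(\eta)>0$ with the following property. Take any layer (1) with $r\ge2$, $s\le s_0$ and $ns\ge\pi^2/4+\eta$. Let $\sigma$ be the least singular value of $W^VW^O$. Then some $X\in\mathcal B$ satisfies*

$$
\min\{\zeta(X),\|DF(X)\|\}^2\ \ge\ 1+\sigma^2s^{(\pi^2/2+\eta)/s}.
$$

Large logits offer no way around this, since we can always restrict a layer to a smaller ball. Hence, as $n\to\infty$, **the largest logit scale of a 1-Lipschitz layer with $\sigma>0$ and $r\ge2$ is $(\pi^2/4+o(1))/n$.** Theorem 1(3) shows that the condition $r\ge2$ is needed.

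A tied layer with orthogonal $W$ has $\sigma=\alpha$. For fixed $\alpha\in(0,2)$ and $r\ge2$, the two theorems give

$$
L(F)-1=
\begin{cases}
0,& ns\le\pi^2/4-\eta,\\
s^{(\pi^2/2+o(1))/s},& ns\ge\pi^2/4+\eta,
\end{cases}
$$

as $s\to0$, uniformly in $n$, $d$ and $h$.

### 5.2. Applications to Certified Robustness

Compose $T$ layers from Theorem 1 with any 1-Lipschitz layers, projecting the residual stream onto $\mathcal B$ before each attention layer. The network is globally $(1+\mu)^T$-Lipschitz. Below the threshold, or with $r=1$, it is 1-Lipschitz. By the margin argument in Havens et al. (2024, Proposition 1), a logit margin $\mathcal M$ then certifies every radius below $\mathcal M/\sqrt2$, at any depth.

For a numerical illustration, take the dimensions $d=384$, $h=8$ and $R=1$ from that paper. Let $W$ be orthogonal, $\beta=1$ and $\alpha=1/4$, so that $s=48^{-1/2}$. Proposition 1 with $\theta=1.05$ gives $\zeta(X)\le1$ for $n\le5$. With $\theta=0.76$ and $k=4$, its series is below $0.00204$, and so

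$$
\zeta(X)\le1+3\times10^{-5}\qquad\text{for every }X\in\mathcal B\text{ and every }n.
$$

These numbers concern $\zeta$ only. We have not optimized $s_0$ in Theorem 1, and do not claim that it covers this value of $s$.

## 6. Conclusion

Standard residual attention can be exactly 1-Lipschitz on bounded tokens. For nondegenerate layers with heads of dimension at least two, this is possible up to $ns\approx\pi^2/4$ and no further. Past that point, tied weights attain the best possible exponent for the excess. Our analysis is for unmasked attention, and we have not tested how accurately the tied layers can be trained.

## A. Detailed Derivations and Proofs

Norms and inner products of functions of $z$ are taken in $\mathcal F$, and we omit the subscript.

### A.1. Proof of Lemma 1

Write $\partial=\omega\cdot\nabla$. By rotation invariance, we may take $\partial=\partial/\partial z_1$. The images of the monomials are orthogonal and $\|\partial z^\nu\|^2=\nu_1\|z^\nu\|^2$, which proves the first claim.

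For the second, let $g$ be a combination of at most $n$ exponentials $e^{x_i\cdot z}$ with $\omega\cdot x_i\in[\lambda,\lambda']$. We show by induction on $n\ge1$ that

$$
\|(\partial-\lambda)g\|\le(\sqrt{n-1}+\lambda'-\lambda)\|g\|.
\tag{7}
$$

This is immediate for $n=1$. For $n\ge2$, let $\lambda_1=\min_i\omega\cdot x_i$, $B=\partial-\lambda_1$ and $\Delta=\lambda'-\lambda_1$. Then $Bg$ involves at most $n-1$ exponentials, so

$$
\|B^2g\|\le(\sqrt{n-2}+\Delta)\|Bg\|.
$$

The adjoint $B^*=z_1-\lambda_1$ satisfies $BB^*-B^*B=I$. Therefore

$$
\|Bg\|^2\le\|g\|\,\|B^*Bg\|=\|g\|\big(\|B^2g\|^2+\|Bg\|^2\big)^{1/2}\le(\sqrt{n-1}+\Delta)\|g\|\,\|Bg\|.
$$

Hence $\|Bg\|\le(\sqrt{n-1}+\Delta)\|g\|$, and adding $(\lambda_1-\lambda)\|g\|$ proves (7).

Now apply (7) to $\omega$ and $-\omega$ with the interval $[-\sqrt s,\sqrt s]$. Both operators $\partial\pm\sqrt s$ have norm at most $\sqrt{n-1}+2\sqrt s$, and so does their average. ∎

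### A.2. Proof of Lemma 2

Von Neumann's inequality states that $\|\psi(D)\|\le\max_{\lambda\in\mathbb C,\,|\lambda|\le\theta}|\psi(\lambda)|$ for every entire $\psi$ and every matrix with $\|D\|\le\theta$. On this disc, $\operatorname{Re}e^\lambda\ge\gamma$. Hence $\|\exp(-t(e^D-\gamma I))\|\le1$ for $t\ge0$. Differentiating at $t=0$ gives $\langle g,e^Dg\rangle\ge\gamma\|g\|^2$. Applying this to $-D$ and $e^Dg$ also gives $\langle g,e^Dg\rangle\ge\gamma\|e^Dg\|^2$.

Let $\mathcal T=\mathbb E_je^{x_j\cdot\nabla}$. Averaging these inequalities and using convexity of the squared norm, we get

$$
\langle g,\mathcal Tg\rangle\ge\gamma\max\{\|g\|^2,\|\mathcal Tg\|^2\}
\tag{8}
$$

on any finite-dimensional space that is invariant under differentiation and on which every $x_j\cdot\nabla$ has norm at most $\theta$. Under (5), the span of the $\varphi_i$ is such a space by Lemma 1. The first claim follows from (4).

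Polynomials of degree at most $k$ also form such a space. Let $V^\circ=\sum_{j\le k}V_j$, $U^\circ=\mathcal TV^\circ$ and $M=\max\{\|V^\circ\|,\|U^\circ\|\}$. Lemma 1 gives $\|\mathcal TV_j\|\le e^{\sqrt{js}}\|V_j\|$. So both $\|V-V^\circ\|$ and $\|U-U^\circ\|$ are at most $\tau=\tau(u)$. By (8),

$$
\begin{aligned}
\langle V,U\rangle-\frac\gamma2N(u)^2
&\ge\gamma M^2-2\tau M-\tau^2-\frac\gamma2(M+\tau)^2\\
&\ge-\Big(\frac{(2+\gamma)^2}{2\gamma}+1+\frac\gamma2\Big)\tau^2\ \ge\ -\frac6\gamma\tau^2.
\end{aligned}
$$

Here we minimized over $M$ and used $\gamma\le1$. ∎

### A.3. Proof of Proposition 1

The matrix $H_{ij}=\sqrt{w_iw_j}K_{ij}/n$ is positive semidefinite and similar to the stochastic matrix $P$. Hence $H^2\preceq H$. Testing this on $(u_i/\sqrt{w_i})$ gives $\mathbb E_iw_i|U(x_i)|^2\le\|U\|^2$. Since $(Pu)_i=w_iU(x_i)$, it follows that $\|Pu\|^2\le e^sN(u)^2$. Moreover,

$$
\sqrt{j!}\,\|V_j\|=\big|\mathbb E_i\,w_iu_i\otimes x_i^{\otimes j}\big|\le e^ss^{j/2}\|u\|.
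\tag{9}
$$

By Lemma 2, the quantity $2\langle u,Pu\rangle-\alpha\|Pu\|^2$ is nonnegative in the first case, and at least $-12\tau(u)^2/\gamma$ in the second. Insert this in the frozen version of (3). In the second case, bound $\tau(u)$ by (9) and use $\alpha/\gamma\le e^{-s}$. ∎

### A.4. Proof of Lemma 3

Assume $s\le1$. All $O(\cdot)$ constants in this proof are absolute. Write $u_i=\bar u+u_i^0$ with $\bar u=\mathbb E_iu_i$, and let $U^0,V^0$ be the functions associated with $u^0$. Put

$$
N=N(u^0),\qquad G^2=\mathbb E_{ij}(g_{ij}+g_{ji})^2,\qquad S=\mathbb E_{ij}g_{ij}^2=\mathbb E_i\,u_i^{\mathsf T}\Sigma u_i.
$$

We measure all errors against

$$
\mathcal E=|\bar u|^2+N^2+G^2.
$$

Since $\|\varphi_i\|$ and $w_i$ are $O(1)$, we have $N(u)=O(\sqrt{\mathcal E})$.

**A Korn-type inequality.** The matrix $C=\mathbb E_iu_iy_i^{\mathsf T}=\mathbb E_iu_i^0x_i^{\mathsf T}$ is the linear coefficient of $U^0$, so $\|C\|_F\le N$. Expanding the square gives $G^2=2S+2\operatorname{tr}(C^2)$. Hence

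$$
S\le\tfrac12G^2+N^2\le\mathcal E.
\tag{10}
$$

**The term $P$.** Since $U^0(0)=0$, we have $(Pu^0)_i=w_i\langle U^0,\varphi_i-1\rangle$. Also $\|\varphi_i-1\|^2=e^{|x_i|^2}-1=O(s)$. As $P$ fixes constants,

$$
\|Pu-\bar u\|=O(\sqrt{s\mathcal E}),\qquad \langle u,Pu\rangle=|\bar u|^2+\langle u^0,Pu^0\rangle+O(\sqrt s\,\mathcal E).
\tag{11}
$$

**The term $J'$.** Let $\kappa_{ij}=w_iK_{ij}=1+O(s)$ and $a_{ij}=u_i\cdot(x_j-f_i)$. Because $\mathbb E_pg_{ip}=0$,

$$
a_{ij}=g_{ij}-\mathbb E_p(\kappa_{ip}-1)g_{ip}.
$$

Therefore $\mathbb E_{ij}a_{ij}^2=O(S)$ and $\mathbb E_{ij}(\kappa_{ij}a_{ij}-g_{ij})^2=O(s^2S)$. We have $\langle u,J'u\rangle=\mathbb E_{ij}\kappa_{ij}a_{ij}(g_{ij}+g_{ji})$, while $\mathbb E_{ij}g_{ij}(g_{ij}+g_{ji})=G^2/2$. Using Cauchy–Schwarz, (10) and $|x_j-f_i|\le2\sqrt s$, we obtain

$$
\|J'u\|=O(\sqrt{s\mathcal E}),\qquad \langle u,J'u\rangle=\tfrac12G^2+O(s\mathcal E).
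\tag{12}
$$

**The term $J''$.** For $v\in\mathbb R^r$, put $\psi_{i,v}=(v\cdot(z-f_i))\varphi_i$. Differentiating the identity $\langle e^{x\cdot z},e^{x'\cdot z}\rangle=e^{x\cdot x'}$ in $x$ and $x'$ gives

$$
\langle\psi_{i,v},\psi_{j,v'}\rangle=K_{ij}\Big(v\cdot v'+\big(v\cdot(x_j-f_i)\big)\big(v'\cdot(x_i-f_j)\big)\Big).
\tag{13}
$$

In particular, $\|\psi_{i,v}\|=O(|v|)$. By (6),

$$
v\cdot(J''u)_i=w_i\langle\psi_{i,v},m\cdot U\rangle,\qquad \|m\cdot U\|=O(\sqrt{s\mathcal E}).
$$

Thus $\langle u,J''u\rangle=\langle\Psi,m\cdot U\rangle$ with $\Psi=\mathbb E_iw_i\psi_{i,u_i}$. By (13) and (10),

$$
\|\Psi\|^2=\|V\|^2+\mathbb E_{ij}w_iw_jK_{ij}a_{ij}a_{ji}=O(\mathcal E).
$$

It follows that

$$
\|J''u\|=O(\sqrt{s\mathcal E}),\qquad \langle u,J''u\rangle=O(\sqrt s\,\mathcal E).
\tag{14}
$$

**Combining the terms.** Equations (11), (12) and (14) give

$$
2\langle u,Ju\rangle-\alpha\|Ju\|^2=(2-\alpha)|\bar u|^2+2\langle u^0,Pu^0\rangle+G^2+O(\sqrt s\,\mathcal E).
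\tag{15}
$$

Set $c_1=\frac12\min\{2-\alpha,\gamma\}$. Under (5), Lemma 2 shows that (15) is at least $c_1\mathcal E\ge c_1S$ for small $s$.

For general $n$, take $k=\lfloor\theta^2/s\rfloor$. We apply the equality in (9) to $u^0$, together with

$$
|x_i^{\otimes j}-m^{\otimes j}|\le js^{(j-1)/2}|y_i|,\qquad |\mathbb E_iw_iu_i^0|=|V^0(0)|\le N.
$$

This yields

$$
\tau(u^0)\le\tau_*\big(N+e^s\sqrt{\operatorname{tr}\Sigma}\,\|u\|\big),\qquad \tau_*=\sum_{j>k}\frac{je^{\sqrt{js}}s^{(j-1)/2}}{\sqrt{j!}}.
$$

For small $s$, consecutive terms of this series have ratio at most $1/2$. Stirling's formula then gives $\tau_*^2=(s/k)^ke^{O(k)}=s^{(2\theta^2+o(1))/s}$. By Lemma 2, (15) is at least

$$
\Big(2c_1-O(\sqrt s)-\frac{24}\gamma\tau_*^2\Big)\mathcal E-\frac{24e^{2s}}\gamma\tau_*^2\operatorname{tr}(\Sigma)\|u\|^2.
$$

The first coefficient exceeds $c_1$ for small $s$. By (10), the lemma holds with $\chi(s)=24e^{2s}\tau_*^2/\gamma$. ∎

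### A.5. Proof of Theorem 1

Choose $\theta^2=\pi^2/4-\eta/4$, so that $\chi(s)=o(\mu)$.

If $ns\le\pi^2/4-\eta$ and $s$ is small, then (5) holds. Every summand in (3) is then nonnegative by Lemma 3. Since $L(F)\ge1$ always, part 1 follows.

In general $\operatorname{tr}\Sigma\le s$, so (3) gives $L(F)^2\le1+\alpha s\chi(s)$. This proves part 2.

The hypothesis of part 3 is unchanged by rescaling the tokens. It makes every summand in (3) nonnegative once $\chi(s)\le c_1\mu$. When $r=1$, it holds for every $X$. ∎

### A.6. Proof of Lemma 4

Fix $\pi/2<\theta<\theta'<\pi$ with $\theta'^2\le\pi^2/4+\eta/4$. Constants in this proof may depend on $\theta$ and $\theta'$, but not on $n$. We work in the one-variable Fock space, with orthonormal basis $p_j=z^j/\sqrt{j!}$. Let $k\to\infty$ and put $a_0=\theta/\sqrt k$.

**Step 1: a polynomial that is negatively correlated with its translate.** For fixed $j,\ell\ge0$,

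$$
\langle p_{k-j-\ell},e^{a_0\partial}p_{k-j}\rangle=\frac{a_0^\ell}{\ell!}\sqrt{\frac{(k-j)!}{(k-j-\ell)!}}\longrightarrow\frac{\theta^\ell}{\ell!}.
$$

So, for fixed $M$, the compression of $e^{a_0\partial}$ to $p_k,\dots,p_{k-M+1}$ converges to a real triangular Toeplitz matrix. At the complex vector $(\mathrm i^j/\sqrt M)_{j<M}$, the real part of its sesquilinear form is

$$
\operatorname{Re}\sum_{\ell<M}\Big(1-\frac\ell M\Big)\frac{(\mathrm i\theta)^\ell}{\ell!}.
$$

This tends to $\cos\theta<0$ as $M\to\infty$. Fix $M$ for which it is negative. The form is then negative at the real part or the imaginary part of that vector. We obtain real coefficients $q_j$, independent of $k$, such that $q=\sum_{j<M}q_jp_{k-j}$ satisfies

$$
\langle q,e^{a_0\partial}q\rangle\longrightarrow-c_0<0.
$$

**Step 2: replacing the polynomial by $k+1$ exponentials.** Let $\varepsilon=\varepsilon_k>0$ satisfy $\delta:=\varepsilon k^{3/2}\to0$, and set

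$$
V(z)=q\big((e^{\varepsilon z}-1)/\varepsilon\big).
$$

The series $(e^t-1)/t$ is dominated coefficientwise by $e^t$. So, for $j\le k$, the coefficient of $z^{j+\ell}$ in $((e^{\varepsilon z}-1)/\varepsilon)^j$ lies between $0$ and $(k\varepsilon)^\ell/\ell!$. Also $\|z^{j+\ell}\|/\sqrt{j!}\le(k(1+\ell))^{\ell/2}$. By Lemma 1, uniformly for $0\le t\le2a_0$,

$$
\|e^{t\partial}(V-q)\|\le O(1)\sum_{\ell\ge1}\frac{\delta^\ell(1+\ell)^{\ell/2}e^{2\theta\sqrt{1+\ell}}}{\ell!}=o(1).
$$

For $0\le\xi\le k\varepsilon=\delta/\sqrt k$, Lemma 1 also gives

$$
\|(e^{(a_0+\xi)\partial}-e^{a_0\partial})q\|\le e^\theta(e^\delta-1)\|q\|=o(1).
$$

Hence, for large $k$,

$$
\langle V,V(\cdot+a_0+\xi)\rangle\le-c_0/2\qquad(0\le\xi\le k\varepsilon).
\tag{16}
$$

By the binomial theorem, $V=\sum_{j=0}^k\lambda_je^{j\varepsilon z}$ with

$$
\sum_j|\lambda_j|\le O(1)\frac{(2/\varepsilon)^k}{\sqrt{(k-M)!}}\le(\varepsilon^2k)^{-k/2}e^{O(k)}.
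$$

**Step 3: the attention matrix.** For $n\ge k+1$, distribute $\xi_1,\dots,\xi_n$ as evenly as possible over $\{0,\varepsilon,\dots,k\varepsilon\}$. Each value occurs at least $n/(2k+2)$ times. So $V=\mathbb E_iv_ie^{\xi_iz}$ for some $v$ with $|v_i|\le(2k+2)\max_j|\lambda_j|$.

Let $P_{ij}\propto\exp(a_0\xi_j+\xi_i\xi_j)$. Its normalizers $Z_i=\mathbb E_je^{(a_0+\xi_i)\xi_j}$ lie in $[1,2]$ for large $k$. With $c_i=Z_iv_i$, (16) gives

$$
\langle c,Pc\rangle=\mathbb E_{ij}v_ie^{\xi_i\xi_j}e^{a_0\xi_j}Z_jv_j=\mathbb E_\ell\,e^{a_0\xi_\ell}\langle V,V(\cdot+a_0+\xi_\ell)\rangle\le-c_0/2.
$$

Consequently,

$$
-\frac{\langle c,Pc\rangle}{\|c\|^2}\ge(\varepsilon^2k)^ke^{-O(k)}.
\tag{17}
$$

**Step 4: the case $b\ge s^2/32$.** Put $a=a_0\sqrt b$ and $t_i=\xi_i/\sqrt b$, which reproduces the matrix of Step 3. Choose the parameters as follows.

| Range of $b$ | $k$ | $\varepsilon$ | Right side of (17) |
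|---|---|---|---|
| $s/4\le b\le s$ | $\lceil\theta'^2/s\rceil$ | $k^{-3/2}/\log k$ | $s^{(2\theta'^2+o(1))/s}$ |
| $s^2/32\le b<s/4$ | $\lceil\theta'^2/(4s)\rceil$ | $k^{-5/2}$ | $s^{(\theta'^2+o(1))/s}$ |

In both rows, $a/s\le\theta/\theta'<1$ and $\max_it_i=k\varepsilon/\sqrt b\to0$. Also $k+1\le n$ for small $s$. Since $2\theta'^2\le\pi^2/2+\eta/2$, the claim follows.

**Step 5: the case $b<s^2/32$.** Let $\iota\in\{0,1\}^n$ have $\lfloor n/2\rfloor$ ones, and let $\nu=\mathbb E_i\iota_i\in[1/3,1/2]$. Take

$$
a=\frac s2,\qquad t_i=s\iota_i,\qquad c_i=-\frac a2+\frac{\iota_i-\nu}{s\nu(1-\nu)}.
$$

Then $(P\iota)_i=\phi(as+bs^2\iota_i)$, where $\phi(t)=\nu e^t/(1-\nu+\nu e^t)$. We have $\phi(0)=\nu$, and $\phi'=\nu(1-\nu)(1+O(s^2))$ on the relevant interval. So $(Pc)_i=a/2+O(s^2)$, and

$$
\langle c,Pc\rangle=-\frac a2\,\mathbb E_i(Pc)_i+\frac{\phi(as+bs^2)-\phi(as)}{s^2\nu(1-\nu)}=-\frac{s^2}{16}+b+O(s^3).
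$$

This is at most $-s^2/64$ for small $s$, while $\|c\|^2=O(s^{-2})$. Hence $-\langle c,Pc\rangle/\|c\|^2$ is at least a constant times $s^4$, which is more than required. ∎

### A.7. Proof of Theorem 2

Replacing $X$ by $X/R$ and each $A_l$ by $R^2A_l$, we may assume $R=1$. Choose a head $l$ and unit vectors $y,p\in\mathbb R^d$ with $A_ly=sp$. Apply Lemma 4 with $b=y^{\mathsf T}A_ly$, and set

$$
x_i=(a/s)\,p+t_iy.
$$

Then $X\in\mathcal B$. Up to a term independent of $j$, the score $x_i^{\mathsf T}A_lx_j$ equals $at_j+bt_it_j$. So $P_l(X)$ is the matrix $P$ of Lemma 4.

Next choose a unit vector $o$ with $W_{l'}^Oo=0$ for all $l'\ne l$ and $y^{\mathsf T}W_l^VW_l^Oo=0$. This is possible because there are only $d-r+1<d$ linear conditions. Put $v=W^VW^Oo=W_l^VW_l^Oo$, so that $|v|\ge\sigma$. For every input $X'$,

$$
F(X')o=X'o+P_l(X')X'v.
$$

Since $y\cdot v=0$, the vector $Xv$ is constant. The rows of $P_l$ always sum to one, so the derivative of $P_l$ annihilates $Xv$. Hence

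$$
(DF(X)\Gamma)\,o=\Gamma o+P\Gamma v,
$$

and the frozen derivative satisfies the same identity. For $|c|=1$, the adjoint of either operator therefore sends $co^{\mathsf T}$ to $co^{\mathsf T}+P^{\mathsf T}c\,v^{\mathsf T}$. Taking Frobenius norms,

$$
\min\{\zeta(X),\|DF(X)\|\}^2\ge1+2(o\cdot v)\,c^{\mathsf T}Pc+\sigma^2|P^{\mathsf T}c|^2.
$$

If $o\cdot v\ge-\sigma^2/4$, take $c=\mathbf 1/\sqrt n$. Then $|P^{\mathsf T}c|\ge c^{\mathsf T}Pc=1$, and the right side is at least $1+\sigma^2/2$, which suffices for small $s$. Otherwise, take the normalized vector from Lemma 4. The right side is then at least $1+\sigma^2s^{(\pi^2/2+\eta)/s}$. ∎
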